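\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cost}{\mathsf{d}}

\title{Privacy of Unclipped SGD under Gaussian or Heavy-Tailed Noise:\\ A Short Proof by Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\c{S}im\c{s}ekli, G\"urb\"uzbalaban, Y{\i}ld{\i}r{\i}m and Zhu proved that, for dissipative and possibly non-convex losses, stochastic gradient descent (SGD) with $\alpha$-stable noise is $(0,\mathcal{O}(1/n))$-differentially private, uniformly in time and without clipping. We give a short, self-contained proof. We couple two runs of the algorithm so that both their probability of disagreeing and their expected distance after one step are known exactly. A weighted sum of these two quantities satisfies a scalar linear recursion, and the theorem follows by summing a geometric series. No ergodic theorem, perturbation theorem or stochastic calculus is used. The same argument covers all batch sizes and all $\alpha\in(1,2]$ under weaker assumptions, and gives a fully explicit bound of order $\sqrt d/n$ for $n$ data points in dimension $d$.
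\end{abstract}

\section{Introduction}

\paragraph{Context.}
Given a dataset $X_n=(x_1,\dots,x_n)\in\mathcal X^n$ and a loss $f$, noisy SGD seeks a minimizer of the empirical risk $\frac1n\sum_i f(\theta,x_i)$ over $\theta\in\R^d$ by iterating
\begin{equation}\label{eq:sgd}
\theta_k=T_k(\theta_{k-1})+\sigma\xi_k,
\qquad
T_k(\theta):=\theta-\frac{\eta}{b}\sum_{i\in\Omega_k}\nabla f(\theta,x_i).
\end{equation}
Here $\eta,\sigma>0$, each mini-batch $\Omega_k$ is uniform among the $b$-element subsets of $\{1,\dots,n\}$, and each $\xi_k$ is a rotationally invariant $\alpha$-stable vector. The initial point, the batches and the noise vectors are independent, and the law of $\theta_0$ does not depend on the data. The choice $b=n$ gives noisy gradient descent (GD). The noise is Gaussian for $\alpha=2$ and has infinite variance for $\alpha<2$.

When only the last iterate is released, the loss of differential privacy (DP) can stay bounded as $k$ grows. For Gaussian noise, results of this kind were obtained by \citet{chourasia} and \citet{altschuler} under convexity, and by \citet{asoodeh} and \citet{chien} without it. These analyses need a uniform bound on the influence of one data point on the gradient. \citet{source} removed this requirement and allowed heavy tails, proving a time-uniform $(0,\mathcal O(1/n))$-DP guarantee for dissipative losses. Later, \citet{dupuis} obtained R\'enyi DP bounds for heavy-tailed dynamics under a different hypothesis, a fractional Poincar\'e inequality.

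The proof of \citet{source} rests on a perturbation theorem of \citet{rudolf}, whose hypotheses are checked with two Lyapunov functions. Ergodicity comes from the theory of \citet{meyn}. The one-step error is bounded by a weighted Pinsker inequality. A moment of order larger than one is controlled by It\^o's formula for L\'evy processes and estimates on the fractional Laplacian.

\paragraph{Objective.}
Our aim is to prove the same theorem without these tools. We run \eqref{eq:sgd} on two neighboring datasets, couple the runs $\theta_k$ and $\hat\theta_k$, and follow the single number
\[
a_k=\Prob(\theta_k\neq\hat\theta_k)+\text{const}\cdot\E\|\theta_k-\hat\theta_k\|.
\]
We will show that $a_k\le\rho\,a_{k-1}+C/n$ with $\rho<1$. The coupling is the known maximal reflection coupling. The closest arguments are the contraction estimates of \citet{eberle} and \citet{huang}, and the perturbation bounds of \citet{durmus}. Section~\ref{sec:prior} details what we take from them.

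\paragraph{Contributions.}
\begin{itemize}
\item We derive the GD and SGD theorems of \citet{source} together, from three elementary lemmas. The only outside input is the classical representation of a stable vector as a Gaussian scale mixture.
\item We need fewer hypotheses. No common stationary point of the losses is assumed, the initial point only needs a finite mean, and $\alpha=2$ is covered directly.
\item All constants are explicit. The rate $\rho$ is independent of the dimension, and the whole bound is $\mathcal O(\sqrt d/n)$. The original bound contains a factor of order $d^{(\alpha+1)/2}$ and two unspecified ergodicity constants.
\end{itemize}

\section{Technical Background}

\subsection{Differential privacy and couplings}

Two datasets are \emph{neighbors} if they differ in at most one entry. A randomized algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP \citep{dwork} if
\[
\Prob(\mathcal A(X_n)\in E)\le e^{\epsilon}\,\Prob(\mathcal A(\hat X_n)\in E)+\delta
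\]
for all neighbors $X_n,\hat X_n$ and all measurable $E$. For $\epsilon=0$, this says that the output laws are within $\delta$ in the total variation distance $\TV(\mu,\nu):=\sup_E|\mu(E)-\nu(E)|$. If $U\sim\mu$ and $W\sim\nu$ are defined on one probability space, then $\TV(\mu,\nu)\le\Prob(U\ne W)$. To prove $(0,\delta)$-DP, it is therefore enough to couple the two outputs so that they differ with probability at most $\delta$.

\subsection{Stable distributions}\label{sec:stable}

Throughout, $\alpha\in(1,2]$, and the $\xi_k$ are copies of a vector $\xi$ with $\E e^{\mathrm i\langle u,\xi\rangle}=e^{-\|u\|^\alpha}$. This vector has the law of $\sqrt{2S}\,G$, where $G$ is standard Gaussian in $\R^d$ and $S>0$ is an independent variable with $\E e^{-tS}=e^{-t^{\alpha/2}}$ \citep[Section~2.5]{st}. For $\alpha=2$ one has $S=1$. Since $\alpha>1$, the mean of $\sqrt S$ is finite. We use three consequences.
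\begin{itemize}
\item[(S1)] As a mixture of centered isotropic Gaussians, $\sigma\xi$ has a positive density $q(z)$ that is a non-increasing function of $\|z\|$.
\item[(S2)] $\E\|\xi\|\le\sqrt d\;\E\sqrt{2S}<\infty$.
\item[(S3)] For every unit vector $e$, the variable $\zeta=\langle\xi,e\rangle$ has characteristic function $e^{-|t|^\alpha}$. By Fourier inversion, its density is at most $\Gamma(1+1/\alpha)/\pi\le1/\pi$.
\end{itemize}
It follows that the function
\[
\tau(r):=\Prob\bigl(\sigma|\zeta|\le r/2\bigr),\qquad r\ge0,
\]
is non-decreasing and $\frac1{\pi\sigma}$-Lipschitz, with $\tau(0)=0$ and $\tau(r)<1$ for every $r$. It does not depend on $d$.

\section{Main Assumptions}

We work under the two regularity conditions of \citet{source}: pseudo-Lipschitz gradients and dissipativity.

\begin{assumption}\label{as:lip}
Each $f(\cdot,x)$ is differentiable, and there are $K_1,K_2>0$ such that, for all $\theta,\theta'\in\R^d$ and $x,x'\in\mathcal X$,
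\[
\|\nabla f(\theta,x)-\nabla f(\theta',x')\|\le K_1\|\theta-\theta'\|+K_2\|x-x'\|\,(\|\theta\|+\|\theta'\|+1).
\]
\end{assumption}

\begin{assumption}\label{as:diss}
There are $B,m,K>0$ such that, for all $\theta,\theta'\in\R^d$ and $x\in\mathcal X$,
\[
\|\nabla f(0,x)\|\le B,\qquad
\langle\nabla f(\theta,x)-\nabla f(\theta',x),\theta-\theta'\rangle\ge m\|\theta-\theta'\|^2-K.
\]
\end{assumption}

As in their theorems, we also suppose throughout that
\begin{equation}\label{eq:standing}
\sup_{x,x'\in\mathcal X}\|x-x'\|\le D\ \text{ for some } D\in(0,\infty),
\qquad \eta\le\frac{m}{2K_1^2}.
\end{equation}
Their statements further assume a \emph{universal stable point}, that is, a point $\vartheta_\star$ with $\nabla f(\vartheta_\star,x)=0$ for all $x$. They explain how to dispense with it at the price of larger constants. Our proof has no use for such a point.

\section{Privacy of Noisy (Stochastic) Gradient Descent}\label{sec:main}

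We look at the gradient step and the noise step separately, and then choose a cost that their composition contracts. The proofs are in Appendix~\ref{app:main}. Set
\[
R:=2\sqrt{K/m},\qquad \omega:=1-\tau(R)\in(0,1],\qquad
\lambda:=1-\frac{\eta m}{2},\qquad \rho:=1-\frac{\eta m\omega}{4}.
\]

\paragraph{The gradient step.}
Whatever the batch, a gradient step shrinks distances above $R$, and cannot push a smaller distance above $\lambda R$. This also bounds the first moment of the iterates, which is the only moment we need.

\begin{lemma}\label{lem:step}
For every dataset, every batch and all $\theta,\theta'\in\R^d$,
\begin{equation}\label{eq:step}
\|T_k(\theta)-T_k(\theta')\|\le\lambda\max\{\|\theta-\theta'\|,R\}.
\end{equation}
Consequently, $\E\|\theta_k\|\le\lambda^k\,\E\|\theta_0\|+M_0$, where $M_0:=2(R+\eta B+\sigma\E\|\xi\|)/(\eta m)$.
\end{lemma}

\paragraph{The noise step.}
Noise can be added to two points so that they have a chance of merging, while their expected distance does not change at all. For Gaussian noise, see \citet[Section~2.4 and Lemma~2.7]{eberle}.

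\begin{lemma}\label{lem:couple}
For all $u,v\in\R^d$ there is a coupling $(U,W)$ of $u+\sigma\xi$ and $v+\sigma\xi$, depending measurably on $(u,v)$, such that
\[
\Prob(U\ne W)=\tau(\|u-v\|),\qquad \E\|U-W\|=\|u-v\|.
\]
\end{lemma}

\paragraph{The choice of the cost.}
We combine the two quantities that Lemma~\ref{lem:couple} computes. Define
\[
\cost(\theta,\theta'):=\mathbf 1_{\{\theta\ne\theta'\}}+\frac{\omega}{R}\|\theta-\theta'\|,
\qquad
\psi(r):=\tau(r)+\frac{\omega}{R}\,r,
\]
so that the coupling satisfies
\begin{equation}\label{eq:exact}
\E\,\cost(U,W)=\psi(\|u-v\|).
\end{equation}
The function $\psi$ is increasing and $L$-Lipschitz, with $L:=\frac1{\pi\sigma}+\frac\omega R$. The weight $\omega/R$ is the one that makes $\psi(R)=1$. With this weight, the chance of merging pays for any expansion that non-convexity causes below the scale $R$.

\begin{lemma}\label{lem:contract}
For every dataset, every batch and all $\theta,\theta'\in\R^d$,
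\[
\psi\bigl(\|T_k(\theta)-T_k(\theta')\|\bigr)\le\rho\,\cost(\theta,\theta').
\]
\end{lemma}

\paragraph{Privacy guarantee.}
Changing one data point moves the gradient step by $\mathcal O(1/n)$ on average. Since $\psi$ is Lipschitz, this adds $\mathcal O(1/n)$ to the expected cost at each iteration, and Lemma~\ref{lem:contract} damps these contributions geometrically.

\begin{theorem}\label{thm:main}
Let $\alpha\in(1,2]$ and $\sigma>0$. Suppose that Assumptions~\ref{as:lip} and~\ref{as:diss} and condition~\eqref{eq:standing} hold, and that $\E\|\theta_0\|<\infty$. Put $M:=\E\|\theta_0\|+M_0$. Then, for every $k\ge1$ and every batch size $1\le b\le n$, the algorithm $\mathcal A(X_n)=\theta_k$ is $(0,\delta)$-DP with
\begin{equation}\label{eq:main}
\delta=\frac Cn\cdot\frac{1-\rho^k}{1-\rho},\qquad C:=\eta K_2DL\,(2M+1).
\end{equation}
In particular, uniformly in $k$ and $b$,
\[
\delta\le\frac{4K_2D(2M+1)}{m\,n}\left(\frac1{\pi\sigma\omega}+\frac1R\right).
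\]
\end{theorem}

With the constants in the assumptions held fixed, the dimension enters only through $M$. By (S2), $\delta=\mathcal O(\sqrt d/n)$ whenever $\E\|\theta_0\|=\mathcal O(\sqrt d)$. The main price of non-convexity is the factor $1/\omega$. For large $R/\sigma$, it grows like $(R/\sigma)^\alpha$ when $\alpha<2$, and exponentially in $(R/\sigma)^2$ when $\alpha=2$. A similar advantage of heavy tails was observed for contraction rates by \citet{huang}.

\subsection{Recovering the original form of the bound}

\citet[Sections~4 and~5]{source} express their result through the functions $V_p(\theta):=(1+\|\theta-\vartheta_\star\|^2)^{p/2}$ and four constants. Two are explicit positive numbers, $C_\gamma$ and $\kappa:=H_{1+p}/(1-\beta_{1+p})$ in their notation. The other two, which we call $c$ and $\varrho$, are only asserted to exist, as constants in the ergodicity estimate \eqref{eq:erg} below. Our privacy proof does not use ergodicity, but the same recursion yields it, so we recover their statement in full.

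\begin{corollary}\label{cor:original}
In the setting of Theorem~\ref{thm:main}, let $\vartheta_\star$ be a universal stable point, let $0<p<\min(\frac12,\alpha-1)$, and suppose that $\E V_{1+p}(\theta_0)\le\kappa$. There are $c>0$ and $\varrho\in(0,1)$, independent of $n$, $b$, $k$ and the data, with the following two properties. The transition kernel $P$ of \eqref{eq:sgd} has a unique invariant law $\mu_\star$, and
\begin{equation}\label{eq:erg}
\int V_p\;\mathrm d\bigl|P^k(\theta,\cdot)-\mu_\star\bigr|\le c\,V_p(\theta)\,\varrho^k
\qquad\text{for all }\theta\in\R^d,\ k\ge0.
\end{equation}
Moreover, $\mathcal A(X_n)=\theta_k$ is $(0,\delta)$-DP with
\begin{equation}\label{eq:original}
\delta\le\frac1n\cdot\frac{c\,(1-\varrho^k)\,C_\gamma H_{1+p}}{2(1-\varrho)(1-\beta_{1+p})}.
\end{equation}
\end{corollary}

The proof is in Appendix~\ref{app:original}. There we also check that the passage from \eqref{eq:main} to \eqref{eq:original} hides no power of $d$ in $c$.

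\subsection{Comparison to prior work}\label{sec:prior}

Coupling by reflection goes back to \citet{lindvall}. \citet{eberle} use its maximal discrete-time version for Gaussian noise and prove that it preserves the expected distance. \citet{huang} treat rotationally invariant noise, including stable laws. Both papers contract costs of the form $a\mathbf 1_{\{r>0\}}+g(r)$, where $r$ is the distance between two copies of one chain and $g$ is a specially designed concave function. \citet[Remark~2.2]{huang} note that the construction becomes easier when the chains can merge from any bounded distance. Balancing an indicator against an unbounded term with a small weight is also the idea behind the proof of Harris' theorem by \citet{hairer}. Adding a one-step error to a contraction, and controlling that error by a moment bound, is the principle of \citet{rudolf}.

Our simplification is to take $g$ linear and to apply the coupling directly to the two \emph{different} chains. The expected cost is then given exactly by \eqref{eq:exact}. This one identity provides both the contraction and the effect of changing a data point. No concave function has to be constructed, and no separate comparison of transition kernels is needed. Moreover, the cost depends on the difference of the iterates and not on their positions. The one-step error is thus linear in $\|\theta\|$, whereas in the weighted norm of \citet{source} it has order $\|\theta\|^{1+p}$. This is why the triangle inequality can replace their stochastic calculus.

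\citet{durmus} also apply the maximal reflection coupling to two different chains, and analyze it through the invariant law of an auxiliary sticky chain. They assume Gaussian noise and a uniformly bounded difference between the drifts, so their theorem does not cover our setting. Their finer analysis gives constants that stay bounded as $\eta\to0$ with $\sigma\propto\sqrt\eta$. Ours do not, and such uniformity is not part of the theorem of \citet{source}.

\section{Conclusion}

The time-uniform privacy of unclipped noisy SGD follows from two facts: gradient steps contract large distances, and isotropic noise can merge two points without increasing their expected distance. The proof uses stability of the noise only through (S1)--(S3). It therefore applies, with a different value of $L$, to any noise with a finite mean, a positive radially non-increasing density, and bounded one-dimensional marginal densities.

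\appendix

\begin{center}\bf Appendix\end{center}

Appendix~\ref{app:main} contains the entire proof of the privacy guarantee. Appendix~\ref{app:original} translates it into the form stated by \citet{source}.

\section{Proofs of the Results of Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:step}}

\begin{proof}
Write $s=\|\theta-\theta'\|$. The two assumptions give $ms^2-K\le K_1s^2$ for all $s$. Hence $m\le K_1$, and $\eta m\le\frac12$ by \eqref{eq:standing}. A mini-batch gradient is an average, so it is $K_1$-Lipschitz and satisfies the inequalities of Assumption~\ref{as:diss}. Expanding the square, and using $\eta K_1^2\le m/2$ and $K=mR^2/4$, we get
\begin{align*}
\|T_k(\theta)-T_k(\theta')\|^2
&\le(1-2\eta m+\eta^2K_1^2)s^2+2\eta K\\
&\le\bigl(1-\tfrac32\eta m\bigr)s^2+\tfrac12\eta mR^2
\le(1-\eta m)\max\{s,R\}^2.
\end{align*}
Since $1-\eta m\le\lambda^2$, this proves \eqref{eq:step}. Taking $\theta'=0$ gives $\|T_k(\theta)\|\le\lambda\|\theta\|+R+\eta B$. Therefore $\E\|\theta_k\|\le\lambda\E\|\theta_{k-1}\|+(1-\lambda)M_0$, and the moment bound follows by induction.
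\end{proof}

\subsection{Proof of Lemma~\ref{lem:couple}}

\begin{proof}
If $u=v$, take $U=W$. Otherwise let $r=\|u-v\|$ and $e=(u-v)/r$. Let $H$ be the open half-space of points closer to $u$ than to $v$, and let $z^*$ be the mirror image of $z$ in $\partial H$. By (S1), the densities $q_u=q(\cdot-u)$ and $q_v=q(\cdot-v)$ are exchanged by this reflection, with $q_u\ge q_v$ on $H$ and $q_u\le q_v$ off $H$.

Draw $U\sim q_u$. With probability $\min\{1,q_v(U)/q_u(U)\}$ set $W=U$, and otherwise set $W=U^*$. The first case contributes $\min\{q_u,q_v\}$ to the density of $W$. In the second case $U$ has sub-probability density $(q_u-q_v)_+$, whose reflection is $(q_v-q_u)_+$. The two contributions add up to $q_v$, so $(U,W)$ is a coupling. The construction is measurable in $(u,v)$.

The second case occurs only when $U\in H$. Consequently,
\[
\Prob(U\ne W)=\int_H(q_u-q_v)=\Prob(\sigma\zeta>-r/2)-\Prob(\sigma\zeta>r/2)=\tau(r).
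\]
For the same reason, $U-W$ is always a \emph{non-negative} multiple of $e$. Both vectors are integrable by (S2), so $\E\|U-W\|=\langle\E U-\E W,e\rangle=r$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:contract}}

\begin{proof}
Both sides vanish if $\theta=\theta'$. Otherwise put $t=\max\{\|\theta-\theta'\|,R\}$. Then
\[
\psi(t)\le\cost(\theta,\theta')\le 2t/R.
\]
The first inequality follows from $\psi(R)=1$ if $t=R$, and from $\tau\le1$ if $t>R$. The second holds because each of the two terms of $\cost$ is at most $t/R$. By \eqref{eq:step} and the monotonicity of $\psi$ and $\tau$,
\[
\psi\bigl(\|T_k(\theta)-T_k(\theta')\|\bigr)\le\psi(\lambda t)
\le\psi(t)-(1-\lambda)\frac{\omega t}{R}
\le\Bigl(1-\frac{(1-\lambda)\omega}{2}\Bigr)\cost(\theta,\theta').
\]
The factor in parentheses equals $\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $X_n$ and $\hat X_n$ agree outside the index $i$, and let $T_k$ and $\hat T_k$ be their gradient steps for the same batch $\Omega_k$. Start from $\hat\theta_0=\theta_0$. At step $k$, draw $\Omega_k$ independently of the past, and then draw $(\theta_k,\hat\theta_k)$ from the coupling of Lemma~\ref{lem:couple} with $u=T_k(\theta_{k-1})$ and $v=\hat T_k(\hat\theta_{k-1})$. Each of the two sequences has the law of \eqref{eq:sgd} on its own dataset.

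Let $a_k=\E\,\cost(\theta_k,\hat\theta_k)$. We apply \eqref{eq:exact}, then the fact that $\psi$ is $L$-Lipschitz, and then Lemma~\ref{lem:contract}:
\begin{align}
a_k&=\E\,\psi\bigl(\|T_k(\theta_{k-1})-\hat T_k(\hat\theta_{k-1})\|\bigr)\nonumber\\
&\le\E\,\psi\bigl(\|T_k(\theta_{k-1})-T_k(\hat\theta_{k-1})\|\bigr)+L\,\E\|T_k(\hat\theta_{k-1})-\hat T_k(\hat\theta_{k-1})\|\nonumber\\
&\le\rho\,a_{k-1}+L\,\E\|T_k(\hat\theta_{k-1})-\hat T_k(\hat\theta_{k-1})\|.\label{eq:rec}
\end{align}
By Assumption~\ref{as:lip} and \eqref{eq:standing},
\[
\|T_k(\theta)-\hat T_k(\theta)\|\le\mathbf 1_{\{i\in\Omega_k\}}\,\frac\eta b\,K_2D\,(2\|\theta\|+1).
\]
The event $\{i\in\Omega_k\}$ has probability $b/n$ and is independent of $\hat\theta_{k-1}$, and $\E\|\hat\theta_{k-1}\|\le M$ by Lemma~\ref{lem:step}. Thus $a_k\le\rho\,a_{k-1}+C/n$. Since $a_0=0$,
\[
\Prob(\theta_k\ne\hat\theta_k)\le a_k\le\frac Cn\cdot\frac{1-\rho^k}{1-\rho}.\qedhere
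\]
\end{proof}

\section{Proof of Corollary~\ref{cor:original}}\label{app:original}

\begin{proof}
Run the coupling above with $\hat X_n=X_n$, from two initial laws $\mu$ and $\nu$ with finite means. The last term of \eqref{eq:rec} vanishes, so
\begin{equation}\label{eq:forget}
\TV(\mu P^k,\nu P^k)\le\rho^k\Bigl(1+\frac\omega R\int\|z\|\,(\mu+\nu)(\mathrm dz)\Bigr).
\end{equation}
Taking for $\mu$ the point mass at $0$ and $\nu=\mu P$, we see that $P^k(0,\cdot)$ is a Cauchy sequence in total variation. Its limit $\mu_\star$ is invariant, and $\int\|z\|\,\mu_\star(\mathrm dz)\le M_0$ by Lemma~\ref{lem:step} and truncation. Taking $\nu=\mu_\star$ in \eqref{eq:forget} shows that $P^k(\theta,\cdot)\to\mu_\star$ for every $\theta$, which gives uniqueness.

Let $\Delta=|P^k(\theta,\cdot)-\mu_\star|$ and $t=\rho^kV_1(\theta)$. We have $\Delta(\R^d)\le2$, $\Delta\le P^k(\theta,\cdot)+\mu_\star$ and $\lambda\le\rho$. Hence \eqref{eq:forget} and Lemma~\ref{lem:step} give
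\[
\Delta(\R^d)\le c_0\min\{1,t\},\qquad\int V_1\,\mathrm d\Delta\le c_0(1+t),
\]
where $c_0$ depends only on $R$, $M_0$ and $\|\vartheta_\star\|$. Since $V_p=V_1^p$ and $p\le\frac12$, H\"older's inequality yields
\[
\int V_p\,\mathrm d\Delta\le c_0\min\{1,t\}^{1-p}(1+t)^p\le2c_0\,t^p=2c_0\,V_p(\theta)\,\rho^{pk}.
\]
Set $\varrho=\rho^p$ and $c=\max\{2c_0,\;2C/(C_\gamma\kappa)\}$. Then \eqref{eq:erg} holds. Since $\sum_{j<k}\rho^j\le\sum_{j<k}\varrho^j$, the bound \eqref{eq:original} follows from \eqref{eq:main}.
\end{proof}

Finally, the ratio $2C/(C_\gamma\kappa)$ is bounded independently of $d$. The defining formulas in \citet{source} show that $C_\gamma\ge\eta K_2D/\sigma$ and that $\kappa\ge c_1\sqrt d$, with $c_1>0$ depending only on $\alpha$ and $\sigma$. Since $T_k(\vartheta_\star)=\vartheta_\star$, inequality \eqref{eq:step} with $\theta'=0$ gives $\|\vartheta_\star\|\le\max\{R,2B/m\}$. The hypothesis on $\theta_0$ gives $\E\|\theta_0\|\le\kappa+\|\vartheta_\star\|$, and $M_0=\mathcal O(\sqrt d)$ by (S2). Therefore $2C/(C_\gamma\kappa)\le2\sigma L(2M+1)/\kappa=\mathcal O(1)$.

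\begin{thebibliography}{99}

\bibitem[Altschuler and Talwar(2022)]{altschuler}
J.~M. Altschuler and K.~Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. In \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem[Asoodeh and Diaz(2023)]{asoodeh}
S.~Asoodeh and M.~Diaz. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. arXiv:2305.09903, 2023.

\bibitem[Chien and Li(2024)]{chien}
E.~Chien and P.~Li. Convergent privacy loss of noisy-SGD without convexity and smoothness. arXiv:2410.01068, 2024.

\bibitem[Chourasia et~al.(2021)]{chourasia}
R.~Chourasia, J.~Ye, and R.~Shokri. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Dupuis et~al.(2025)]{dupuis}
B.~Dupuis, M.~G\"urb\"uzbalaban, U.~\c{S}im\c{s}ekli, J.~Wang, S.~Y{\i}ld{\i}r{\i}m, and L.~Zhu. R\'enyi differential privacy for heavy-tailed SDEs via fractional Poincar\'e inequalities. arXiv:2511.15634, 2025.

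\bibitem[Durmus et~al.(2021)]{durmus}
A.~Durmus, A.~Eberle, A.~Enfroy, A.~Guillin, and P.~Monmarch\'e. Discrete sticky couplings of functional autoregressive processes. arXiv:2104.06771, 2021.

\bibitem[Dwork and Roth(2014)]{dwork}
C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4):211--407, 2014.

\bibitem[Eberle and Majka(2019)]{eberle}
A.~Eberle and M.~B. Majka. Quantitative contraction rates for Markov chains on general state spaces. \emph{Electronic Journal of Probability}, 24, 2019. arXiv:1808.07033.

\bibitem[Hairer and Mattingly(2011)]{hairer}
M.~Hairer and J.~C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, pages 109--117. Birkh\"auser, 2011.

\bibitem[Huang et~al.(2022)]{huang}
L.-J. Huang, M.~B. Majka, and J.~Wang. Strict Kantorovich contractions for Markov chains and Euler schemes with general noise. \emph{Stochastic Processes and their Applications}, 151, 2022. arXiv:2109.00694.

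\bibitem[Lindvall and Rogers(1986)]{lindvall}
T.~Lindvall and L.~C.~G. Rogers. Coupling of multidimensional diffusions by reflection. \emph{Annals of Probability}, 14(3):860--872, 1986.

\bibitem[Meyn and Tweedie(1992)]{meyn}
S.~P. Meyn and R.~L. Tweedie. Stability of Markovian processes I: Criteria for discrete-time chains. \emph{Advances in Applied Probability}, 24(3):542--574, 1992.

\bibitem[Rudolf and Schweizer(2018)]{rudolf}
D.~Rudolf and N.~Schweizer. Perturbation theory for Markov chains via Wasserstein distance. \emph{Bernoulli}, 24(4A):2610--2639, 2018.

\bibitem[Samorodnitsky and Taqqu(1994)]{st}
G.~Samorodnitsky and M.~S. Taqqu. \emph{Stable Non-Gaussian Random Processes}. Chapman \& Hall, 1994.

\bibitem[\c{S}im\c{s}ekli et~al.(2024)]{source}
U.~\c{S}im\c{s}ekli, M.~G\"urb\"uzbalaban, S.~Y{\i}ld{\i}r{\i}m, and L.~Zhu. Privacy of SGD under Gaussian or heavy-tailed noise: Guarantees without gradient clipping. arXiv:2403.02051, 2024.

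\end{thebibliography}

\end{document}
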